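\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bfm}{\mathbf{m}}

\title{The Certifiable Radius of Few-Pixel Bound Propagation:\\ A $v^{1/r}$ Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Top-$t$ bound propagation analyzes a few-pixel attack over the exact convex hull of its $\ell_0$-ball, yet on its own it often fails for a single pixel. We determine how far it can go when the network is chosen freely. Consider any two textures, that is, classes of $v$-pixel images made of independent patches, with pixel values bounded away from black and white. Let $r$ be the lowest order at which their moments differ. A linear-size network separates them robustly over hulls of radius $\Omega(v)$. We prove that the largest radius certifiable on ReLU networks of constant depth, polynomial size and polynomially bounded weights is $v^{1/r}$, up to logarithmic factors. The upper limit holds even for the optimal single-neuron relaxation. It follows from a distribution-free theorem: the labels that this relaxation certifies always extend to a smooth function of the image. The matching network makes its relaxation errors cancel through Newton's identities. As a consequence, for every $a>0$ there is a task with robust radius $\Omega(v^{1-a})$ on which no such network is certified above chance for one pixel.
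\end{abstract}

\section{Introduction}
A few-pixel attack changes at most $t$ of the $v$ pixels of an image. Complete verifiers rule out such attacks by splitting the $\binom{v}{t}$ choices of pixels into many subproblems~\citep{Calzone,CoVerD,FocusBranch}. They are typically evaluated for $t\le 6$. A single pass of linear bound propagation is far cheaper, and it can also serve as a training objective~\citep{Chiang,Xu}.

\citet{Source} characterize the convex hull of the $\ell_0$-ball and show that top-$t$ bound propagation optimizes linear functions over it exactly. The treatment of the input therefore cannot be improved. Nevertheless, on four of their eight networks a single pass certifies no image at $t=1$. Those networks were not built for this verifier, so one may hope that better training closes the gap. This leads to our question: \emph{what is the largest radius that top-$t$ certifies on the best network for a given task?}

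We answer it for texture classification. An image consists of independent patches of constant size, and the class determines the patch distribution. The \emph{order} $r$ of the task is the lowest degree of a moment on which the two distributions differ. The order does not affect the growth of the robust radius, which is linear in $v$ even over the convex hull. We show that it determines the certifiable radius, which is $v^{1/r}$ up to logarithmic factors. In particular, a linear radius is certifiable exactly when the two classes have different mean images.

The upper limit comes from a structural property of certificates. For every network of fixed depth, the labels certified at radius $t$ agree with a bounded function whose partial derivatives of order $r$ are about $t^{-r}$. Resampling one patch from the other class changes the expectation of this function by about $t^{-r}$, and there are at most $v$ patches.

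Attaining the limit requires a network that evaluates a sum of $v$ terms of degree $r$ with total relaxation error $O(t^r)$, independently of $v$. Our network computes the sum in several ways from shared neurons. It combines the results so that all large errors cancel during back-substitution.

Our contributions are the following:
\begin{itemize}[nosep]
\item The exact exponent of the certifiable few-pixel radius, for every pair of textures (Theorem~\ref{thm:main}).
\item A smoothness theorem for certified labels (Theorem~\ref{thm:smooth}). It yields tasks on which no choice of network helps for one pixel, or lets a randomly placed covering design improve much on enumeration.
\item A polynomial-size network on which bound propagation evaluates power sums with dimension-free error (Theorem~\ref{thm:power}).
\end{itemize}

\section{Preliminaries}
This section defines the attacks, the verifiers and the tasks.

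\paragraph{The hull}
An image is a point $x\in\mathcal D=[-1,1]^v$. Its $\ell_0$-ball of integer radius $t\ge1$ consists of the images that differ from $x$ in at most $t$ pixels. All our images satisfy $\|x\|_\infty\le\alpha$ for a constant $\alpha\in[\frac12,1)$. Let $\delta_x^i(y)$ be $(y_i-x_i)/(1-x_i)$ if $y_i\ge x_i$, and $(x_i-y_i)/(1+x_i)$ otherwise. By Theorem~1 of \citet{Source}, the convex hull of the ball is
\[
\mathcal H_t(x)=\Big\{y\in\mathcal D \;\Big|\; \sum_{i=1}^v\delta_x^i(y)\le t\Big\}.
\]
Writing $K_T(x)=\{y\in\mathcal D\mid\|y-x\|_1\le T\}$, we obtain
\begin{equation}\label{eq:hull}
K_{(1-\alpha)t}(x)\subseteq\mathcal H_t(x)\subseteq K_{2t}(x).
\end{equation}

\paragraph{Networks}
A network of depth $L$ has pixels in layer $0$, hidden neurons in layers $1,\dots,L$, and an output $o$ in layer $L+1$. The input $z_j$ of a neuron $j$ is an affine function of the pixels and of the hidden values in earlier layers. A hidden neuron has value $h_j=\sigma(z_j)=\max(0,z_j)$. The predicted class is the sign of $z_o$. Skip connections are only a convenience, since neurons with a large bias can simulate them. For $B\ge v$, a network has \emph{complexity $B$} if it has at most $B$ neurons and all its weights have absolute value at most $B$. Biases are unrestricted.

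\paragraph{Relaxations}
Let $\Delta(l,u)$ be the convex hull of the graph of $\sigma$ over $[l,u]$. The \emph{triangle relaxation}~\citep{Ehlers} starts from a compact convex input set $Q_0$. For each neuron $j$ in layer $\ell$, it computes the exact range $[l_j,u_j]$ of $z_j$ over $Q_{\ell-1}$. The set $Q_\ell$ extends $Q_{\ell-1}$ by all values $h_j$ with $(z_j,h_j)\in\Delta(l_j,u_j)$. Shrinking $Q_0$ shrinks all these sets. Every bound propagation that relaxes each ReLU by linear functions of its own input is at most as tight~\citep{Salman}.

\emph{Linear bound propagation}~\citep{CROWN,DeepPoly} uses a larger region when $l_j<0<u_j$: the region between the upper edge of the triangle and one line through the origin with slope in $[0,1]$. We allow any rule for choosing this slope. Each neuron now has one upper and one lower constraint, so full back-substitution computes the ranges over the resulting sets exactly. For $Q_0=\mathcal H_t(x)$, this is the \emph{top-$t$ bound propagation}. We assume exact arithmetic.

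For a network of complexity $B$, a relaxation \emph{certifies} class $+$ if $l_o\ge1/B$, and class $-$ if $u_o\le-1/B$. Our upper limit depends only on $\log B$, so this margin requirement is mild.

\paragraph{Textures}
A \emph{pair of textures} is given by two distinct distributions $\mu_+,\mu_-$ on $[-\alpha,\alpha]^k$. To draw an image with $v=nk$ pixels, we choose a uniform class $\pm$, draw $n$ independent patches from $\mu_\pm$, and multiply all pixels by a \emph{contrast} $\gamma\in(0,1]$. The main case is $\gamma=1$. The \emph{order} $r$ is the least degree of a monomial whose expectations under $\mu_+$ and $\mu_-$ differ. It is finite, since a distribution with bounded support is determined by its moments. The \emph{certified accuracy} at radius $t$ is the probability that the relaxation over $\mathcal H_t(x)$ certifies the true class of $x$. A constant classifier achieves $\frac12$.

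\section{The Certifiable Radius}
This section states the main theorem.

\paragraph{Illustration}
The \emph{parity textures} have $k=r$. Their patches are uniform over the points of $\{\pm\frac12\}^r$ with an even (for $\mu_+$) or odd (for $\mu_-$) number of negative entries. Any $r-1$ pixels are uniform in both classes, and the product of all $r$ pixels reveals the class, so the order is $r$. Two images of opposite classes differ in every patch. For $2\times2$ patches they thus differ in at least $v/4$ pixels. The next theorem shows that the certifiable radius is only about $v^{1/4}$.

\begin{theorem}\label{thm:main}
Fix a pair of textures of order $r$ and a depth $L$. There are $c,C>0$ such that the following hold for all large $v$, all $\gamma\in(0,1]$ and all $t\ge1$.
\begin{enumerate}
\item If $t\le c\gamma v$, a network with one hidden layer of $n$ neurons gives the true class to every point of $\mathcal H_t(x)$, with probability at least $1-e^{-cv}$.
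\item If $t\le c\gamma v^{1/r}$, there is a network of complexity $v^C$, whose depth depends only on $r$, on which top-$t$ bound propagation has certified accuracy at least $1-e^{-cv}$.
\item On every network of depth $L$ and complexity $B$, the certified accuracy of the triangle relaxation, and hence of top-$t$ bound propagation, is at most
\[
\frac12+(\log B)^C\,v\,(\gamma/t)^r .
\]
\end{enumerate}
\end{theorem}

For polynomial complexity, Items 2 and 3 match up to a power of $\log v$. At fixed depth, exceeding the radius $\gamma v^{1/r}$ by any fixed power of $v$ requires complexity $\exp(v^{\Omega(1)})$. We prove Item 1 here, Item 3 in Section~\ref{sec:smooth}, and Item 2 in Section~\ref{sec:power}.

\begin{proof}[Proof of Item 1]
The polynomial $w\mapsto\E_{\mu_+}(w\cdot X)^r-\E_{\mu_-}(w\cdot X)^r$ is nonzero. Fix $w\in\R^k$ with $\|w\|_1\le1$ at which it does not vanish. The function $\theta\mapsto\E\,\sigma(w\cdot X-\theta)$ determines the law of $w\cdot X$, so at some $\theta$ its value differs between the classes. Let $y_{(b)}$ denote patch $b$ of $y$, and let
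\[
N(y)=\sum_{b=1}^n\sigma\big(w\cdot y_{(b)}/\gamma-\theta\big).
\]
The two class means of $N$ differ by $\Omega(n)$, and we threshold $N$ halfway between them. By Hoeffding's inequality, $N(x)$ is on the correct side by $\Omega(n)$ with probability $1-e^{-\Omega(n)}$. By~\eqref{eq:hull}, $|N(y)-N(x)|\le2t/\gamma$ on $\mathcal H_t(x)$.
\end{proof}

This proof is itself an efficient certificate, of the Lipschitz type~\citep{Weng}. The loss in Item 3 is therefore caused by the relaxation of the ReLUs, and neither by the convex hull nor by computational hardness.

\paragraph{Other input sets}
The proofs use the hull only through~\eqref{eq:hull}, and Items 1 and 2 use only $\|y-x\|_1\le2t$. The theorem therefore also holds for $\ell_1$-balls and for pixels with a constant number of channels. It holds as well for the looser $t$-times-top propagation of \citet{Source}. Although top-$t$ is much tighter on a given network, the two have the same exponent on the best network.

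\section{Certified Labels Are Smooth}\label{sec:smooth}
This section proves the upper limit. Its main step does not involve a data distribution.

\subsection{The Smoothness Theorem}

\paragraph{Illustration}
Put every neuron on the upper edge of its triangle. This is a feasible run of the relaxation, and it is affine in the input. An affine function cannot separate classes with equal means. A relaxation can thus separate them only because its intervals move with the image $x$. When the radius is $T$, one expects a single pixel to move an interval by about a $1/T$ fraction of its length. The theorem makes a version of this precise, for derivatives of every fixed order. We write $\partial^\beta$ for the partial derivative with multi-index $\beta$, and logarithms are in base $2$.

\begin{theorem}\label{thm:smooth}
Fix $L$, $r$ and $\alpha\in[\frac12,1)$. There is $C$ such that for every $v\ge4$, every network of depth $L$ and complexity $B$, and every $T\ge C$, there is a smooth $F:\R^v\to[-1,1]$ with the following properties at every $x\in[-\alpha,\alpha]^v$.
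\begin{enumerate}
\item If the triangle relaxation over an input set containing $K_T(x)$ certifies class $\pm$, then $F(x)=\pm1$.
\item $|\partial^\beta F(x)|\le(\log B)^C\,T^{-|\beta|}$ whenever $1\le|\beta|\le r$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof outline (the full proof is in Appendix~\ref{app:smooth})]
We construct a family of affine runs that lies inside the relaxation and depends smoothly on $x$. It gives each neuron a center $m_j(x)$ and a radius $R_j(x)$, and $F$ is a function of $m_o/R_o$. There are two obstacles. First, a neuron may depend heavily on a few pixels. The attacker controls those pixels completely, so we leave them out of the center. Second, cancellation between neurons may make a radius much smaller than the radii feeding it. We therefore give each neuron a free error term, proportional to the rate at which its affine approximation changes with $x$. The error terms and the derivatives propagate with the same coefficients, so the radius always dominates the derivatives.
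\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 3]
Write the image as $\gamma x$ with $x\in[-\alpha,\alpha]^v$, and let $T=(1-\alpha)t/\gamma$. By~\eqref{eq:hull}, $\gamma K_T(x)\subseteq\mathcal H_t(\gamma x)$. If $T$ is below the constant of Theorem~\ref{thm:smooth}, the claim is trivial. Otherwise, apply that theorem to the network with its input multiplied by $\gamma$, which still has complexity $B$. Let $a_\pm$ be the probability of certifying an image of class $\pm$. Then $\E_+F\ge2a_+-1$ and $\E_-F\le1-2a_-$, so
\[
\frac{a_++a_-}2\le\frac12+\frac{\E_+F-\E_-F}4 .
\]
We bound the difference by Lindeberg's method (see \citealp{Chatterjee}), switching the patches from $\mu_+$ to $\mu_-$ one at a time. In each step, fix the other patches and expand $F$ in the current patch around $0$, up to degree $r-1$. The Taylor polynomial has the same expectation under both distributions. The remainder is at most $k^r(\log B)^CT^{-r}$. Summing over the $n$ steps proves the claim.
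\end{proof}

This argument does not require the patches to be identically distributed. It suffices that they are independent in each class, and that each patch has the same moments of degree below $r$ in both classes.

\subsection{Small Radii}
Lowering the contrast moves the limit to the small radii used in practice.

\begin{corollary}\label{cor:one}
For every $a\in(0,1)$ there is a task with the following properties. A linear-size network is robust over hulls of radius $\Omega(v^{1-a})$ with probability $1-o(1)$. On every network of fixed depth and complexity $\exp(v^{o(1)})$, the certified accuracy at $t=1$ is at most $\frac12+o(1)$.
\end{corollary}
\begin{proof}
Apply Items 1 and 3 of Theorem~\ref{thm:main} to the parity textures with $r>1/a$ and $\gamma=v^{-a}$.
\end{proof}

Covering-based verifiers choose sets $\mathcal K\subseteq[v]$ such that every $t$ pixels lie in one of them. Such a family is a \emph{covering design}. For each set they analyze the hull of the ball in which only pixels of $\mathcal K$ may change. The next corollary concerns a design placed by a uniformly random permutation of the pixels. It does not cover designs adapted to the image or to the patches.

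\begin{corollary}\label{cor:cover}
For every $a\in(0,1)$ there is a task with the following properties. A linear-size network is robust over hulls of radius $v^{\Omega(1)}$. Consider any network of fixed depth and complexity $\exp(v^{o(1)})$, any $t\in[v]$, and any randomly placed covering design with fewer than $v^{(1-a)t}$ sets. The triangle relaxation certifies the true class on all its sets with probability at most $\frac12+o(1)$.
\end{corollary}
\begin{proof}
Fix an integer $s\ge2/a$. Take $n$ parity patches of size $k=n^{s-1}$, so that $v=n^s$, and let $\gamma=n^{-1/2}$. The number of negative pixels in a patch is $k/2$ minus its pixel sum divided by $\gamma$. Apply to this affine function the piecewise linear interpolation of $j\mapsto(-1)^j$ on $\{0,\dots,k\}$, extended by constants, and sum over the patches. This network has $O(v)$ neurons and outputs $\pm n$ on class $\pm$. Over the hull its output changes by at most $4t/\gamma$, so it is robust for $t<\sqrt n/4$.

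A set $\mathcal K$ contains at most a $(|\mathcal K|/v)^t$ fraction of the $t$-subsets. Hence some set of the design has more than $v^a\ge n^2$ pixels. After the permutation, it has at least three pixels in every patch with probability $1-o(1)$. Shrink it to exactly three pixels per patch, which only helps the relaxation. The remaining pixels are uniform in both classes. Condition on them and absorb them into the biases. The $3n$ free pixels form independent parity patches of order $3$, with opposite parities in the two classes. By the proof of Item 3, this set is certified with probability at most $\frac12+(\log B)^{O(1)}n\gamma^3=\frac12+o(1)$.
\end{proof}

\section{A Network That Attains the Radius}\label{sec:power}
This section proves the matching construction.

Let $Q$ be the final set of linear bound propagation. A \emph{form} is an affine function of the pixels and hidden values, viewed as a function on $Q$. Every point of $Q_{\ell-1}$ extends to $Q_\ell$, so $[l_j,u_j]$ is also the range of $z_j$ over $Q$. We use only two facts:
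\begin{enumerate}[nosep,label=(R\arabic*)]
\item If $z_j\ge0$ on all of $Q$, or $z_j\le0$ on all of $Q$, then $h_j=\sigma(z_j)$ on $Q$.
\item If $|z_j|\le A$ on $Q$, then $|h_j|\le A$ on $Q$.
\end{enumerate}

\begin{theorem}\label{thm:power}
Fix $r$. For all $n\ge2$ and $T\ge1$ there is a network on $n$ input forms $g=(g_b)$, of depth $O(1)$ and complexity $(nT)^{O(1)}$, with the following property. If $\|g-g^0\|_1\le T$ on $Q$ for some constant vector $g^0\in[-1,1]^n$, then on all of $Q$ its output is
\[
\sum_{b=1}^n(g^0_b)^r+O(T^r).
\]
The network does not depend on $g^0$, and the implied constants depend only on $r$.
\end{theorem}

\paragraph{Illustration}
Raising each $g_b$ to the power $r\ge2$ separately incurs a relaxation error in each of the $n$ terms. Instead, we multiply vectors by convolving their Fourier transforms. A Fourier coefficient of $g$ moves by at most $T$, so a product of two of them can be relaxed with error $O(T^2)$. This gives the entrywise square as $g^2+E$, where all Fourier coefficients of $E$ are $O(T^2)$. Multiplying again by $g$ creates the error $g^0E$, whose entries can sum to about $T^2\sqrt n$. However, a direct triple product that reuses the same pair neurons has leading error $3g^0E$. Three times the first cube minus the second is $2g^3$, and this error cancels. Newton's identities provide such a combination in every degree.

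\paragraph{Products with shared errors}
The following lemma supplies the products. For a tuple $\ba=(a_1,\dots,a_j)$ and $S\subseteq[j]$, let $\ba_S$ be the subtuple at the positions in $S$.

\begin{lemma}\label{lem:prod}
Let $q_a$ be forms, $R_a\ge1$ numbers, and $K\ge2$ an integer. There are forms $\pi[\ba]$, one for each tuple of length $j\le r$, with $\pi[()]=1$ and $\pi[(a)]=q_a$, such that the following holds. If $|q_{a_i}-q^0_{a_i}|\le R_{a_i}$ on $Q$ for constants $q^0_{a_i}\in[-K,K]$, then the centered product
\[
d[\ba]=\sum_{S\subseteq[j]}\pi[\ba_S]\prod_{i\notin S}(-q^0_{a_i})
\]
satisfies $|d[\ba]|=O(\prod_iR_{a_i})$ on $Q$. The form $\pi[\ba]$ is built from the forms of its proper subtuples, without knowledge of $q^0$. It uses $O(1)$ further layers, $K^{O(1)}$ neurons, and weights polynomial in $K$ and the $R_{a_i}$.
\end{lemma}

The proof is in Appendix~\ref{app:prod}. We also need an algebraic identity. For $c\in\R^j$, apply the linear map $\prod_{i\in S}X_i\mapsto\pi[\ba_S]$ to both sides of $\prod_i(X_i-c_i)=\prod_i\big((X_i-q^0_{a_i})+(q^0_{a_i}-c_i)\big)$. This gives
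\begin{equation}\label{eq:shift}
\sum_{S\subseteq[j]}\pi[\ba_S]\prod_{i\notin S}(-c_i)=\sum_{S\subseteq[j]}d[\ba_S]\prod_{i\notin S}(q^0_{a_i}-c_i).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:power}]
Pad $g$ with zeros so that $n$ is a power of two, and index its entries by $\mathbb F_2^{\log n}$. Products and powers of vectors are entrywise. For $V\in\R^n$, let
\[
\widehat V(\xi)=\sum_b(-1)^{b\cdot\xi}V_b,\qquad \|V\|=\max_\xi|\widehat V(\xi)|\le\|V\|_1 .
\]
Let $U^0_m=(-1)^{m-1}(g^0)^m/m$, so that $\exp(\sum_{m\ge1}\theta^mU^0_m)=1+\theta g^0$ as formal power series in $\theta$. We construct vectors of forms $U_1,\dots,U_r$ and constants $C_m\ge1$ with
\begin{equation}\label{eq:goal}
\|U_m-U_m^0\|\le C_mT^m\quad\text{on }Q.
\end{equation}
The output is then $(-1)^{r-1}r\,\widehat U_r(0)$. We start with $U_1=g$ and $C_1=1$.

\emph{Definition of $U_m$.} We use Lemma~\ref{lem:prod} with $K=n$, labels $(m,\xi)$, forms $q_{(m,\xi)}=\widehat U_m(\xi)$, centers $\widehat{U^0_m}(\xi)$ and radii $C_mT^m$. Each form $\pi[\ba]$ is built once and reused wherever it occurs. For a tuple $\bfm=(m_1,\dots,m_j)$ of positive integers, write $j(\bfm)=j$ and $|\bfm|=\sum_im_i$, and define the vector
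\[
\Pi(\bfm)_b=\E_{\xi_1,\dots,\xi_j}\Big[(-1)^{b\cdot(\xi_1+\dots+\xi_j)}\,\pi\big[((m_1,\xi_1),\dots,(m_j,\xi_j))\big]\Big],
\]
where the $\xi_i$ are independent and uniform. Thus $\Pi(())=1$ and $\Pi((m))=U_m$. For $m\ge2$, set
\[
U_m=-\sum_{|\bfm|=m,\ j(\bfm)\ge2}\frac{\Pi(\bfm)}{j(\bfm)!}.
\]
The right side involves only $U_1,\dots,U_{m-1}$. By these definitions,
\begin{equation}\label{eq:gen}
\sum_{|\bfm|\le m}\frac{\theta^{|\bfm|}}{j(\bfm)!}\,\Pi(\bfm)=1+\theta g .
\end{equation}

\emph{The error.} Define $D(\bfm)$ like $\Pi(\bfm)$, with $d$ in place of $\pi$. In particular, $D((m))=U_m-U^0_m$. Identity~\eqref{eq:shift} with $c=0$ and the independence of the $\xi_i$ give
\[
\Pi(\bfm)=\sum_{S\subseteq[j]}D(\bfm_S)\prod_{i\notin S}U^0_{m_i}.
\]
Substitute this into~\eqref{eq:gen}. There are $\binom js$ sets $S$ of size $s$, so the sum factors. Modulo $\theta^{m+1}$,
\[
1+\theta g=\exp\Big(\sum_{i\ge1}\theta^iU^0_i\Big)\sum_{|\bfm|\le m}\frac{\theta^{|\bfm|}}{j(\bfm)!}D(\bfm)
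=(1+\theta g^0)\sum_{|\bfm|\le m}\frac{\theta^{|\bfm|}}{j(\bfm)!}D(\bfm).
\]
Divide by $1+\theta g^0$ and compare the coefficients of $\theta^m$:
\[
U_m-U^0_m=(g-g^0)(-g^0)^{m-1}-\sum_{|\bfm|=m,\ j(\bfm)\ge2}\frac{D(\bfm)}{j(\bfm)!}.
\]
The first term has $\ell_1$ norm at most $T$. The Fourier coefficient of $D(\bfm)$ at $\xi$ is the average of the centered products over all $(\xi_1,\dots,\xi_j)$ with sum $\xi$. By the induction hypothesis and Lemma~\ref{lem:prod}, each of them is $O(\prod_iT^{m_i})=O(T^m)$. This proves~\eqref{eq:goal}. There are $n^{O(1)}$ tuples of labels and $r$ stages, which gives the bounds on depth and complexity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}, Item 2]
Take $w$ from the proof of Item 1. Let $g_b=w\cdot y_{(b)}/\gamma$ and $g^0_b=w\cdot x_{(b)}/\gamma\in[-1,1]$. By~\eqref{eq:hull}, Theorem~\ref{thm:power} applies with $T=2t/\gamma$. The two class means of $\sum_b(g^0_b)^r$ differ by $\Omega(n)$, and we threshold halfway between them. By Hoeffding's inequality, this sum is on the correct side by $\Omega(n)$ with probability $1-e^{-\Omega(n)}$. The relaxation error is $O(T^r)=O(c^rv)$, so for small $c$ the true class is certified with margin $\Omega(n)$. The complexity is polynomial because $1/\gamma\le T\le2cv^{1/r}$.
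\end{proof}

\section{Related Work}
The top-$t$ bound is due to \citet{Chiang} and \citet{Xu}. \citet{Source} extend it to general boxes and channels, identify the hull, and combine it with the covering designs of Calzone and CoVerD~\citep{Calzone,CoVerD}. FocusBranch~\citep{FocusBranch} adds branching on how many perturbed pixels lie outside a focus set. These works give verifiers and training methods, whereas we bound what any trained network can achieve. Randomized ablation~\citep{Levine} certifies a voting classifier by a different argument, and our limit does not apply to it.

\citet{Salman} show that the triangle relaxation dominates the single-neuron propagations, and measure its gap on trained networks. \citet{Baader20} and \citet{Wang} prove universal approximation with interval-certified networks, which may be exponentially large. \citet{Mirman} and \citet{Baader24} exhibit functions that no ReLU network encodes with exact interval or triangle bounds, respectively. \citet{Mao} study the same question for multi-neuron relaxations. These impossibility results concern the exactness of bounds. Theorem~\ref{thm:main} asks only for accuracy above chance, accounts for the size of the network, and has a matching construction. We know of no earlier result that determines the certifiable $\ell_0$ radius over all small networks.

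Several ingredients are classical. Grading textures by the order of their statistics goes back to \citet{Julesz62}, and the parity textures are a block version of the even and odd textures of \citet{Julesz78}. Free error terms for neurons are standard in zonotope analysis~\citep{DeepZ}, where they build an outer approximation of the network. We use them to build an inner approximation of the relaxation. We also rely on Lindeberg's replacement method and on the generating function form of Newton's identities.

\section{Conclusion}
For two textures of order $r$, the best small network has certifiable few-pixel radius $v^{1/r}$ up to logarithmic factors, while the robust radius is linear in $v$. Network design can thus raise the radius of top-$t$ propagation to a power of $v$. Going further in a single pass requires a different treatment of the ReLUs. Our upper limit assumes fixed depth, moderate weights and margin, and pixel values inside the open box. We do not know whether these assumptions can be removed. Our construction is polynomial for each $r$ but is not designed for practical use.

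\appendix
\section{Proofs}

\subsection{The Smoothness Theorem}\label{app:smooth}
Implied constants in this subsection depend only on $L$, $r$ and $\alpha$. Let
\[
\Lambda=\log B,\qquad \eta=\frac{1-\alpha}{6(L+1)},\qquad \rho_\ell=1-6\eta\ell,\qquad T_\ell=(\eta/8)^\ell\,T .
\]
Thus $\eta\le\frac1{12}$, $\rho_0=1$ and $\rho_{L+1}=\alpha$. We take $C$ large enough that $T_L\ge2$. Let $P\ge\Lambda$ be an integer, fixed below with $P=O(\Lambda)$, and let
\[
\varepsilon=\Big(\frac{1+2\eta}{1+3\eta}\Big)^{2P},\qquad
\kappa(b)=\frac{\eta^2/2}{1+\big(b/(1+2\eta)\big)^{2P}} .
\]
A quantity is \emph{negligible} if it is at most $\varepsilon B^{O(1)}$, with an exponent independent of $P$.

The first lemma gives a smoothly varying strip that nearly lies inside a triangle.

\begin{lemma}\label{lem:chord}
There are smooth functions $\lambda:\R\to[0,1]$ and $\nu:\R\to\R$, depending only on $\eta$, with $\lambda'(b)=\nu(b)=0$ for $|b|\ge1+\eta$ and with the following property. If $|z-b|\le1$ and $|e|\le1$, then the point
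\[
\big(z,\ \lambda(b)z+\nu(b)+\kappa(b)(1+e)\big)
\]
is within distance $\varepsilon$ of $\Delta(b-1-4\eta,\ b+1+4\eta)$.
\end{lemma}
\begin{proof}
Let $d=z-b$. The chord of $\sigma$ over $[b-s,b+s]$, evaluated at $z$, is
\[
c_s=\frac{s+d}{2s}\,\sigma(b+s)+\frac{s-d}{2s}\,\sigma(b-s).
\]
It is affine in $z$ with slope in $[0,1]$. Define $\lambda(b)z+\nu(b)$ as the average of $c_s$ under a smooth density with compact support in $(1,1+\eta)$. This average is made of convolutions of $\sigma$ with smooth compactly supported kernels, so $\lambda$ and $\nu$ are smooth. It equals $z$ for $b\ge1+\eta$ and $0$ for $b\le-1-\eta$.

Let $|d|\le1$. By convexity, $c_s\ge\sigma(z)$ for $s\ge1$, and $c_s$ is nondecreasing in $s\ge1$. Hence the average lies between $\sigma(z)$ and $c_{1+3\eta}$, inside the stated triangle. If $|b|>1+3\eta$, the added term lies in $[0,\varepsilon]$, and we are done. Otherwise, for $s\ge1+3\eta$ we have $c_s=(b+s)(d+s)/(2s)$ and
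\[
\frac{\partial c_s}{\partial s}=\frac12\Big(1-\frac{bd}{s^2}\Big)\ge\frac12\Big(1-\frac1s\Big)\ge\eta .
\]
So $c_{1+4\eta}\ge c_{1+3\eta}+\eta^2$. The added term lies in $[0,\eta^2]$, and the point is in the triangle.
\end{proof}

The second lemma gives a smooth substitute for selecting the largest entries of a vector.

\begin{lemma}\label{lem:top}
Let $a\in(0,\infty)^v$ and $s\ge1$. Let $S$ contain each index independently with probability $1/s$, and define
\[
\omega_i=\E\Big[\frac{a_i^P}{a_i^P+\sum_{i'\in S\setminus\{i\}}a_{i'}^P}\Big]\in(0,1).
\]
Then $\sum_i\omega_i\le s$, and $(1-\omega_i)a_i\le\frac4s\sum_{i'}\omega_{i'}a_{i'}$ for every $i$.
\end{lemma}
\begin{proof}
We have $\omega_i=s\,\E[\mathbf 1_{i\in S}\,a_i^P/\|a_S\|_P^P]$, where an empty $S$ contributes zero. This gives the first claim. Since $P\ge\log v$, H\"older's inequality gives $\|a_S\|_P^P\le2\|a_S\|_{P+1}^P$. Therefore
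\[
\sum_i\omega_ia_i=s\,\E\frac{\|a_S\|_{P+1}^{P+1}}{\|a_S\|_P^P}\ge\frac s2\,\E\|a_S\|_\infty .
\]
With $Y=\|a_{S\setminus\{i\}}\|_P$, we also have $(1-\omega_i)a_i=\E[a_iY^P/(a_i^P+Y^P)]\le\E Y\le2\,\E\|a_S\|_\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:smooth}]
Throughout, $i$ denotes a pixel, $p$ and $p'$ denote hidden neurons, and $a$ denotes a node of either kind.

\paragraph{Step 1: the affine runs.}
We define smooth functions $m_j(x)$ and $R_j(x)>0$ for all neurons, including the output, layer by layer. Write $b_j=m_j/R_j$, $\lambda_j=\lambda(b_j)$ and $\kappa_j=\kappa(b_j)$. Let $j$ be in layer $\ell$, and suppose these functions are defined below layer $\ell$. The \emph{run at $x$ with parameters $(y,e)$} evaluates the network on $y$, replacing each ReLU by
\begin{equation}\label{eq:run}
h_p=\lambda_pz_p+R_p\,\nu(b_p)+\kappa_pR_p\,(1+e_p).
\end{equation}
For a node $a$ below layer $\ell$, let $G_{ja}(x)$ be the sum, over all paths from $a$ to $j$, of the product of the weights on the path and of $\lambda_p$ at its interior nodes. In the run,
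\[
z_j=\zeta_j(x,y)+\sum_pG_{jp}\kappa_pR_p\,e_p,
\]
where $\zeta_j$ is affine in $y$ with coefficients $G_{ji}$. We define positive majorants of the $|G_{ja}|$, in decreasing order of the layer of $a$:
\[
M_{ja}=\sum_p\bar G_{jp}\,\kappa_p\,\bar G_{pa},\qquad
\bar G_{ja}=\sqrt{G_{ja}^2+(\varepsilon+\eta M_{ja}/4)^2}.
\]
The sum is over the neurons in layers strictly between $a$ and $j$. Let $\omega_{ji}$ be the weights of Lemma~\ref{lem:top} for the vector $(\bar G_{ji})_i$ and $s=T_{\ell-1}/2$. Finally, set
\[
A_j=\sum_i\omega_{ji}\bar G_{ji}+\sum_p\bar G_{jp}\kappa_pR_p,\qquad
R_j=(\rho_\ell+\eta)A_j,\qquad
m_j=\zeta_j(x,x)-\sum_i\omega_{ji}G_{ji}x_i .
\]
Note that $A_j/2\le R_j\le A_j$. Lemma~\ref{lem:top} gives
\begin{equation}\label{eq:omega}
\sum_i\omega_{ji}\le\frac{T_{\ell-1}}2,\qquad (1-\omega_{ji})\bar G_{ji}\le\frac{\eta A_j}{T_\ell}.
\end{equation}
Since $\lambda$, $\kappa$, $\omega$ and $\varepsilon$ lie in $[0,1]$, all of $|G_{ja}|$, $\bar G_{ja}$ and $R_j$ are at most $B^{O(1)}$, independently of $P$ and of the biases.

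\paragraph{Step 2: the ranges of the runs.}
Fix $x\in[-\alpha,\alpha]^v$ and consider the decreasing parameter sets
\[
Z_\ell=\{(y,e)\mid\|y\|_\infty\le\rho_\ell,\ \|e\|_\infty\le\rho_\ell,\ \|y-x\|_1\le T_\ell\}.
\]
All of them contain $(x,0)$. For $j$ in layer $\ell$ we claim:
\begin{enumerate}[nosep,label=(\alph*)]
\item On $Z_\ell$, we have $|z_j-m_j|\le R_j$.
\item On $Z_{\ell-1}$, each of $z_j-m_j$ and $m_j-z_j$ attains a value of at least $(1+4\eta)R_j$, up to a negligible error.
\end{enumerate}
By definition,
\[
z_j-m_j=\sum_i\omega_{ji}G_{ji}y_i+\sum_i(1-\omega_{ji})G_{ji}(y_i-x_i)+\sum_pG_{jp}\kappa_pR_pe_p .
\]
On $Z_\ell$, the first and third sums together are at most $\rho_\ell A_j$ in absolute value. The second is at most $\eta A_j$ by~\eqref{eq:omega}. This proves (a).

For (b), take $y_i=(1-\omega_{ji})x_i\pm\omega_{ji}\rho_{\ell-1}\sgn G_{ji}$ and $e_p=\pm\rho_{\ell-1}\sgn G_{jp}$. This point lies in $Z_{\ell-1}$ by~\eqref{eq:omega}. At it, $z_j-m_j=\pm\rho_{\ell-1}A_j^\circ$, where $A_j^\circ$ is $A_j$ with each $\bar G_{ja}$ replaced by $|G_{ja}|$ and the same weights $\omega_{ji}$. Since $\bar G_{ja}-|G_{ja}|\le\varepsilon+\eta M_{ja}/4$,
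\[
A_j-A_j^\circ\le\varepsilon B^{O(1)}+\frac\eta4\sum_p\bar G_{jp}\kappa_p\Big[\sum_i\omega_{ji}\bar G_{pi}+\sum_{p'}\bar G_{pp'}\kappa_{p'}R_{p'}\Big].
\]
In the bracket, use $\omega_{ji}\le\omega_{pi}+\omega_{ji}(1-\omega_{pi})$ and apply~\eqref{eq:omega} to both $j$ and $p$. As $p$ is in layer at most $\ell-1$, the bracket is at most $A_p+\eta A_p/2\le4R_p$. Thus $A_j^\circ\ge(1-\eta)A_j$ up to a negligible error. Claim (b) follows from
\[
\rho_{\ell-1}(1-\eta)\ge\rho_\ell+5\eta\ge(1+4\eta)(\rho_\ell+\eta).
\]

\paragraph{Step 3: the runs are nearly feasible.}
Let $Q_0\supseteq K_T(x)$. We show by induction on $\ell\le L$ that for every $(y,e)\in Z_\ell$, the run up to layer $\ell$ is negligibly close, in every coordinate, to a point of $Q_\ell$. For $\ell=0$, we have $y\in K_T(x)$.

Assume the statement for $\ell-1$, and let $j$ be in layer $\ell$. By (b), up to negligible errors,
\begin{equation}\label{eq:contain}
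l_j\le m_j-(1+4\eta)R_j,\qquad u_j\ge m_j+(1+4\eta)R_j .
\end{equation}
Let $(y,e)\in Z_\ell$. By (a) and Lemma~\ref{lem:chord}, scaled by $R_j$, the pair $(z_j,h_j)$ of the run is negligibly close to the triangle over $[m_j-(1+4\eta)R_j,\,m_j+(1+4\eta)R_j]$. Clipping the points of this interval to $[l_j,u_j]$ moves them negligibly, by~\eqref{eq:contain}. So the pair is negligibly close to $\Delta(l_j,u_j)$. Now take the point of $Q_{\ell-1}$ close to the run. Its value of $z_j$ lies in $[l_j,u_j]$ and is negligibly close to that of the run. The upper and lower boundaries of $\Delta(l_j,u_j)$ are $1$-Lipschitz, so the point extends by a value $h_j$ negligibly close to that of the run. This completes the induction.

The statement for $\ell=L$ and (b) give~\eqref{eq:contain} for the output as well. Fix $P=O(\Lambda)$ so that the error there is below $1/B$. Certifying class $+$ then implies $b_o>1$, and certifying class $-$ implies $b_o<-1$. Define $F=\Psi(b_o)$, where $\Psi:\R\to[-1,1]$ is a fixed smooth function equal to $\pm1$ for $\pm b\ge1$. This gives Property 1.

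\paragraph{Step 4: the derivatives.}
Write $\lesssim$ for an inequality up to a factor $\Lambda^{O(1)}$. Call a function $f$ \emph{$g$-slow} if
\[
|\partial^\beta f|\lesssim T^{-|\beta|}g\quad\text{on }[-\alpha,\alpha]^v,\text{ for all }1\le|\beta|\le r .
\]
A \emph{scale} is a positive function $g$ that is $g$-slow. The Leibniz and chain rules give the following.
\begin{enumerate}[nosep,label=(S\arabic*)]
\item If the functions $f_i$ are uniformly $g_i$-slow, then $\sum_if_i$ is $(\sum_ig_i)$-slow, for any number of terms. If $f_1,f_2$ are $g_1$-slow and $g_2$-slow, with $|f_1|\lesssim g_1$ and $|f_2|\lesssim g_2$, then $f_1f_2$ is $g_1g_2$-slow.
\item If $f$ is $g$-slow and $|\Phi^{(s)}(f)|\,g^s\lesssim\tilde g$ for $1\le s\le r$, then $\Phi(f)$ is $\tilde g$-slow.
\item Hence scales are closed under positive linear combinations, products, and real powers of absolute value $O(\Lambda)$. If $g$ is a scale and $f$ is $g$-slow, then $\sqrt{f^2+g^2}$ is a scale and $f/g$ is $(1+|f/g|)$-slow.
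\end{enumerate}
We nest these rules only $O(1)$ times, so the hidden factors remain $\Lambda^{O(1)}$. We prove the following for every $j$, by induction on its layer:
\begin{enumerate}[nosep,label=(\roman*)]
\item $G_{ja}$ is $\bar G_{ja}$-slow, and $\bar G_{ja}$, $\omega_{ji}$, $1-\omega_{ji}$ and $R_j$ are scales.
\item $|\partial_x^\beta\zeta_j(x,y)|\lesssim T^{-|\beta|}R_j$ at $y=x$, for $1\le|\beta|\le r$.
\item $b_j$ is $(1+|b_j|)$-slow.
\item $\kappa_j$ is a scale, $\lambda_j$ is $\kappa_j$-slow, and $R_j(\nu(b_j)+\kappa_j)$ is $\kappa_jR_j$-slow.
\end{enumerate}

\emph{Proof of (i).} Proceed in decreasing order of the layer of $a$. Differentiating the sum over paths in any one variable gives
\[
\partial G_{ja}=\sum_pG_{jp}\,(\partial\lambda_p)\,G_{pa}.
\]
By (iv) for $p$ and the cases of (i) already proved, $G_{ja}$ is $M_{ja}$-slow, and $\varepsilon+\eta M_{ja}/4$ is a scale. So $\bar G_{ja}$ is a scale by (S3), and $G_{ja}$ is $\bar G_{ja}$-slow. Both $\omega_{ji}$ and $1-\omega_{ji}$ are positive combinations of quotients of sums of the $\bar G_{ji'}^P$, so they are scales. Hence $R_j$ is a scale.

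\emph{Proof of (ii).} Apply $\partial_x^\beta$ to~\eqref{eq:run} at $e=0$, with $y$ fixed. The result is $\partial_x^\beta h_p=\lambda_p\,\partial_x^\beta\zeta_p+J_p$, where
\[
J_p=\partial^\beta\big[R_p(\nu(b_p)+\kappa_p)\big]+\sum_{0\ne\beta'\le\beta}\binom{\beta}{\beta'}\,\partial^{\beta'}\lambda_p\;\partial_x^{\beta-\beta'}\zeta_p .
\]
Solving this linear recursion gives $\partial_x^\beta\zeta_j=\sum_pG_{jp}J_p$. Now set $y=x$. The derivatives of $\lambda_p$ vanish unless $|b_p|\le1+\eta$, and in that case (a) gives $|\zeta_p(x,x)|\le3R_p$. Together with (ii) and (iv) for $p$, this yields $|J_p|\lesssim T^{-|\beta|}\kappa_pR_p$. Since $\sum_p|G_{jp}|\kappa_pR_p\le A_j\le2R_j$, we obtain (ii).

\emph{Proof of (iii).} Let $W(x,y)=\zeta_j(x,y)-\sum_i\omega_{ji}(x)G_{ji}(x)\,y_i$, so that $m_j(x)=W(x,x)$. The function $W$ is affine in $y$ with coefficients $(1-\omega_{ji})G_{ji}$. Writing $\mathbf 1_i$ for the $i$-th unit multi-index,
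\[
\partial^\beta m_j=(\partial_x^\beta W)(x,x)+\sum_{i:\,\beta_i>0}\beta_i\,\partial^{\beta-\mathbf 1_i}\big[(1-\omega_{ji})G_{ji}\big].
\]
By (i) and (ii), the first term is $\lesssim T^{-|\beta|}(R_j+\sum_i\omega_{ji}\bar G_{ji})\lesssim T^{-|\beta|}R_j$ in absolute value. By (i) and~\eqref{eq:omega}, each of the at most $r$ other terms is $\lesssim T^{1-|\beta|}(1-\omega_{ji})\bar G_{ji}\lesssim T^{-|\beta|}R_j$. So $m_j$ is $R_j$-slow, and (S3) gives (iii).

\emph{Proof of (iv).} The function $\Phi(b)=1+(b/(1+2\eta))^{2P}$ satisfies $|\Phi^{(s)}(b)|(1+|b|)^s\lesssim\Phi(b)$ for $s\le r$. By (iii) and (S2), $\Phi(b_j)$ is a scale, and hence so is $\kappa_j$. The functions $\lambda'$ and $\nu$ are fixed and vanish outside $[-1-\eta,1+\eta]$, and on this interval $\kappa\ge\eta^2/4$. So $\lambda_j$ and $\nu(b_j)$ are $\kappa_j$-slow by (S2), and $|\nu(b_j)|\lesssim\kappa_j$. Rule (S1) completes (iv).

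Finally, $\Psi'$ has compact support. By (iii) for the output and (S2), $F$ is $1$-slow, which is Property 2.
\end{proof}

\subsection{Products with Shared Errors}\label{app:prod}
We first build a selector. It chooses, from a list of forms, one whose index is close to the value of a form $q$. Its error does not depend on how large the forms are.

\begin{lemma}\label{lem:select}
Let $K,p\ge1$ be integers and let $q,f_{-K},\dots,f_K$ be forms. Two layers with $O(K)$ neurons produce a form $f$ with the following property. Suppose $|q-q^0|\le1$ on $Q$ for a constant $q^0\in[-K,K]$. Suppose also that for some $A\ge1$ and some function $f_*$ on $Q$,
\[
|f_c-f_*|\le A\,(1+|c-q^0|)^p\quad\text{on $Q$, for all }c.
\]
Then $|f-f_*|=O_p(A^{p+2})$ on $Q$. The construction depends only on $K$ and $p$, and its weights are $(2K)^{O_p(1)}$.
\end{lemma}
\begin{proof}
Let $\psi$ be the piecewise linear interpolation of $u\mapsto u|u|^p$ at the integers. On $[-K-1,K+1]$, the function $q\mapsto\psi(q-c)$ is an affine function plus a combination of the neurons $\sigma(q-i)$ for $|i|\le K$. The coefficient of neuron $i$ is $O_p((1+|i-c|)^p)$. Let $\Gamma_c$ be this form, and define
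\[
f=f_{-K}+\sum_{c=-K}^{K-1}\Big[\sigma(\Gamma_c+f_{c+1}-f_c)-\sigma(\Gamma_c)\Big],
\]
where each $\sigma$ is a new neuron.

By (R1), the neurons $\sigma(q-i)$ with $|i-q^0|\ge1$ are exact on $Q$. There are at most two others, and by (R2) each has error at most $4$. Writing $u=q^0-c$, we thus have on $Q$
\[
\Gamma_c=u|u|^p+O_p\big((1+|u|)^p\big),\qquad |f_{c+1}-f_c|\le2A(2+|u|)^p .
\]
Let $\rho=C_pA$ for a large constant $C_p\ge1$. If $u\ge\rho$, both neurons of term $c$ have nonnegative input on all of $Q$, so the term equals $f_{c+1}-f_c$ by (R1). If $u\le-\rho$, both inputs are nonpositive and the term is zero.

The terms with $u\ge\rho$ telescope with $f_{-K}$ to $f_{c^*}$, where $c^*$ is the least $c\ge-K$ with $q^0-c<\rho$. We have $0\le q^0-c^*<\rho$, so $|f_{c^*}-f_*|=O_p(A^{p+1})$. There are $O(\rho)$ terms with $|u|<\rho$, and by (R2) each is $O_p(\rho^{p+1})$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:prod}]
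We may assume that all $R_a=1$. Indeed, we can build the products for the forms $q_a/R_a$ and then multiply $\pi[\ba]$ by $\prod_iR_{a_i}$. We use induction on the length $j$, and the cases $j\le1$ are immediate. For $j\ge2$ and $c\in\R^j$, define
\[
f_c=-\sum_{S\subsetneq[j]}\pi[\ba_S]\prod_{i\notin S}(-c_i).
\]
This form uses only shorter tuples. Let $f_*$ be $f_c$ at $c=(q^0_{a_1},\dots,q^0_{a_j})$. However $\pi[\ba]$ is defined, we have $d[\ba]=\pi[\ba]-f_*$. So we need a form within $O(1)$ of $f_*$.

Cancelling $\pi[\ba]$ from both sides of~\eqref{eq:shift} and using the induction hypothesis gives
\[
|f_c-f_*|=\Big|\sum_{S\subsetneq[j]}d[\ba_S]\prod_{i\notin S}(q^0_{a_i}-c_i)\Big|
=O\Big(\prod_{i=1}^j\big(1+|c_i-q^0_{a_i}|\big)\Big).
\]
Restrict $c$ to $\{-K,\dots,K\}^j$. For each fixed $(c_2,\dots,c_j)$, apply Lemma~\ref{lem:select} to the index $c_1$, with $q=q_{a_1}$ and $p=1$. This gives forms indexed by $(c_2,\dots,c_j)$ whose distance from $f_*$ is $O(\prod_{i\ge2}(1+|c_i-q^0_{a_i}|)^3)$. Repeat for $c_2,\dots,c_j$. Each round removes one index and replaces the exponent $p$ by $p(p+2)$. After $j$ rounds, a single form remains, and it is within $O(1)$ of $f_*$ on $Q$. We take it as $\pi[\ba]$. It uses $2j$ further layers and $O(K^j)$ neurons, and its construction does not refer to $q^0$.
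\end{proof}

\end{document}
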